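\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Protective Perturbations Need Not Fade with the Scale Range: Minimax Image Immunization for Photo-Dependent Local Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
While a protective perturbation can be tuned to one resolution, an editor may downscale the photo by any factor in a range of ratio $S$.
In a linear model that is equally sensitive everywhere, the best worst-case squared deviation is known to be a fraction of order $1/\ln S$ of the single-scale optimum.
The sensitivity of a nonlinear encoder, however, depends on the photo.
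We determine the optimal fraction under the $\ell_\infty$ budget, for any finite set of scales and any nonlinear encoder that is local, blind to color offsets, and well conditioned on the given photo.
Up to factors set by the resize kernel, the receptive field, and the condition number, it equals the minimax probability of guessing the editor's octave from one location drawn from its sensitivity map.
A randomized construction attains this value in expectation, and a single perturbation does so when the sensitivity is spread over enough latent blocks.
The logarithmic loss is thus only the worst case.
When the sensitivity is spread evenly along an edge, the fraction stays bounded below however wide the range is.
On a multiplicative cascade of codimension $h$ with $K$ octaves, it has order $h+1/K$.
For a linear isotropic encoder of log-sensitivity mass $C_g$ with a lognormal cascade gain, we also find the sharp constant: over an unlimited range, the optimal squared deviation is $(8/\pi^2+o(1))\,C_g\,h$ as $h\to0$.
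\end{abstract}

\begin{IEEEkeywords}
Image immunization, scale robustness, minimax value, Carleson embedding, multiplicative cascades.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{W}{hile} a small perturbation can make a generative editor fail on a photo~\cite{salman,liang}, it often stops working once the photo is resized~\cite{sun}.
Guo \emph{et al.}~\cite{guo} therefore posed immunization as a minimax problem: choose one $\ell_\infty$-bounded perturbation whose effect on the editor's latent is as large as possible at the weakest scale of a range.

This paper asks what the value of that problem is.
Guo \emph{et al.}\ estimate it after replacing the encoder by an isotropic linear filter and the pixelwise budget by an energy budget.
They find that the optimal fraction of the single-scale squared deviation has order $1/\ln S$, where $S$ is the ratio of the largest to the smallest downscaling factor.

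There are two evident ways to serve $K$ octaves of scales with one perturbation.
The first divides the energy among $K$ frequency bands, and the second divides the photo into $K$ regions.
Both leave each octave a share of $1/K$, which makes the logarithmic loss look unavoidable.
We show that it comes from an assumption of the filter model, namely that the encoder is equally sensitive at every location.
The sensitivity of a nonlinear encoder follows the content, and the local contrast of natural images is very unevenly distributed~\cite{turiel,wainwright}.
A pixelwise budget is available in full at every pixel.
If a fine scale needs only a small part of the area that a coarse scale uses, it can overwrite that part at little cost.

A protection that exploits this has three requirements to meet:
\begin{enumerate}[label=(\roman*)]
\item It must obey the pixelwise budget, including clipping and 8-bit rounding.
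\item It must serve all scales within an octave, although their best perturbations may be unrelated.
\item It must let different octaves reuse the same part of the photo as far as the sensitivity permits.
\end{enumerate}

We meet them by \emph{overpainting}, which copies locally optimal perturbations onto random squares from coarse to fine.
The squares are chosen by the best rule in a guessing game: one sees a location at which the editor is sensitive and must name the editor's octave.
Let $G$ be the success probability of this rule at its weakest scale.
Our contributions are the following.
\begin{itemize}
\item For local, offset-blind, well-conditioned nonlinear encoders (Assumptions~\ref{as:local} and~\ref{as:cond}), the optimal fraction is comparable to $G$, with constants that do not depend on the range (Theorem~\ref{thm:main}). The lower bound holds in expectation, and for a single perturbation under an explicit spread condition.
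\item For linearized encoders, area resizing by powers of two, and randomized protections, a version of this characterization needs neither locality nor conditioning. Its upper bound assumes blindness to patch means (Theorem~\ref{thm:jac}).
\item We always have $G\ge1/K$. This is tight for homogeneous sensitivity, whereas $G$ has order $1$ on edges and order $h+1/K$ on cascades of codimension $h$ (Theorem~\ref{thm:regimes}).
\item In the filter model of~\cite{guo} with a weak lognormal cascade gain, the law $C_g/\ln S$ gives way to the positive limit $(8/\pi^2+o(1))C_gh$ as $h\to0$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The results are theoretical.
We do not measure the sensitivity maps of deployed editors, and the general constants are not tuned for short ranges.

\section{Related Work}
\label{sec:related}

\paragraph{Immunization under a resize}
Protective perturbations against diffusion models were introduced in~\cite{salman,liang}, and expectation over transformation~\cite{athalye} is the usual way to harden them.
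The closest work is~\cite{guo}, from which we take the minimax formulation and the normalization by the per-scale optimum.
Its Theorem~5 proves the upper bound $C_g/\ln S$ and matches its order under an energy budget.
That analysis does not depend on the photo.

\paragraph{Packing conditions}
The oscillations of a bounded function satisfy a Carleson packing condition~\cite{fs}.
Dor~\cite{dor} and Verbitsky~\cite{verbitsky} showed that such conditions are dual to integrals of pointwise maxima and equivalent to the existence of disjoint subsets; see~\cite{hanninen} for a short account.
Our comparison with $G$ is built on this duality, and $G$ is a max-min value of fair division~\cite{ds}.
We add the passage from a packing to an admissible image that moves a nonlinear encoder at every scale.

\paragraph{Cascades and entropy}
Multiplicative cascades describe the local contrast of natural images~\cite{turiel,wainwright}, and their lognormal form is Gaussian multiplicative chaos~\cite{kahane,rv}.
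The link between maximal functions and entropy is classical~\cite{stein}.
So is the fact that the entropy cost of confining a diffusion is a principal eigenvalue~\cite{dv}, which is where our factor $\pi^2/8$ comes from.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Threat model}
The photo occupies finitely many pixels of $\mathbb Z^2$, and we measure perturbations in units of the budget $\epsilon$.
A perturbation $\delta$ is \emph{admissible} if $\delta(y)\in A_y$ at every pixel $y$.
Here $A_y\subseteq[-1,1]^3$ is compact, contains $0$, and equals $\{0\}$ outside the photo.
These sets can encode clipping and rounding.
The editor picks a factor $s$ from a finite set $\mathcal S\subset[1,\infty)$, for example one factor for every integer working width.
The \emph{octave} of $s$ is $k(s)=\lfloor\log_2s\rfloor$, and $K\le\log_2S+2$ is the number of octaves that occur.

\paragraph{Resize model}
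Working pixel $j\in\mathbb Z^2$ receives $(\mathcal R_s\delta)_j=\sum_y\kappa_{s,j}(y)\delta(y)$.
The kernel $\kappa_{s,j}$ sums to one, vanishes farther than $C_0s$ from $sj$, and satisfies
\[
\|\kappa_{s,j}\|_\infty\le C_0s^{-2},\qquad \|\nabla\kappa_{s,j}\|_1\le C_0s^{-1},
\]
where $\nabla$ takes differences of adjacent pixels.
Antialiased area, bilinear, bicubic, and Lanczos resizing are of this form.

\paragraph{Encoder model}
Fix an integer $r\ge1$ and an odd integer $C_1$.
The \emph{tiles} of octave $k$ are the squares of the grid of side $r2^k$, so any two tiles are nested or disjoint.
For a tile $T$, let $|T|$ be its number of pixels, and let $T^*$ and $T^{**}$ be the concentric squares with $C_1$ and $3C_1$ times its side.

\begin{assumption}[Locality]\label{as:local}
At scale $s$ the latent consists of finitely many blocks $b\in\mathcal B_s$, and the deviation is $D_s(\delta)^2=\sum_{b\in\mathcal B_s}e_b(\delta)^2$ with $e_b\ge0$ and $e_b(0)=0$.
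Block $b$ reads an $r\times r$ window $I_b$ of working pixels.
It has a home tile $T(b)$ of octave $k(s)$ such that the kernels of $I_b$ are supported in $T(b)^*$.
A tile is home to at most $C_1$ blocks of each scale.
\end{assumption}

Let $o_b$ be the maximum of $e_b$ over admissible perturbations, and let
\[
\beta_b(f)^2=\min_{a\in\mathbb R^3}\frac1{r^2}\sum_{j\in I_b}|(\mathcal R_sf)_j-a|^2
\]
be the variance of the resized $f$ on the window of $b$.

\begin{assumption}[Conditioning]\label{as:cond}
There is $\Lambda\ge1$ such that $|e_b(\delta)-e_b(\delta')|\le\Lambda\,o_b\,\beta_b(\delta-\delta')$ for all blocks and all admissible $\delta,\delta'$.
\end{assumption}

A strided convolutional network satisfies Assumption~\ref{as:local} once its tokens are grouped into blocks as wide as the receptive field.
Assumption~\ref{as:cond} says that a block ignores constant color offsets and that its Lipschitz constant is at most $\Lambda$ times its largest response.
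A linear offset-blind block satisfies it with $\Lambda=\max(1,r/a)$ whenever the resized budget contains an $\ell_\infty$ ball of radius $a$.
Beyond this, $e_b$ may be nonlinear and may depend arbitrarily on the photo, the position, and the scale.

\paragraph{Objective}
Let $\OPT_s=\max_\delta D_s(\delta)$, assumed positive, and $\rho_s=D_s^2/\OPT_s^2$.
We study
\[
V=\max_\delta\min_{s\in\mathcal S}\rho_s(\delta),\qquad
\bar V=\max_{\text{random }\delta}\ \min_{s\in\mathcal S}\E\,\rho_s(\delta),
\]
over admissible perturbations, so $V\le\bar V$.
Until Section~\ref{sec:sharp}, the letters $c$ and $C$ denote positive constants that depend only on $C_0$ and $C_1$.

\section{Revisiting the Logarithmic Law}
\label{sec:revisit}

We first identify the quantity that replaces $1/\ln S$, and show that no protection exceeds it.

\paragraph{Guessing game}
Put $Z_s=\sum_{b\in\mathcal B_s}o_b^2$ and $\omega_b=o_b^2/Z_s$.
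The \emph{sensitivity map} of scale $s$ is the probability distribution
\[
p_s=\sum_{b\in\mathcal B_s}\omega_b\,\mathbf 1_{T(b)}/|T(b)|.
\]
A \emph{guessing rule} names octave $k$ at pixel $y$ with probability $\phi_k(y)$, where $\sum_k\phi_k\le1$.
Define
\begin{align}
G&=\max_\phi\min_s\sum_yp_s(y)\,\phi_{k(s)}(y)\label{eq:G}\\
&=\min_\mu\sum_y\max_k\sum_{s:\,k(s)=k}\mu_s\,p_s(y).\label{eq:dual}
\end{align}
Here $\mu$ ranges over distributions on $\mathcal S$, and the equality is the minimax theorem.
Guessing uniformly gives $G\ge1/K$.

\begin{lemma}[Blocks]\label{lem:blocks}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $|T(b)|\,\beta_b(f)^2\le C\min_a\sum_{y\in T(b)^*}|f(y)-a|^2$.
\item $\mathcal B_s$ splits into at most $C$ classes, within each of which the squares $T(b)^{**}$ are pairwise disjoint.
\item $cZ_s\le\OPT_s^2\le Z_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernels reproduce constants, have $\|\kappa_{s,j}\|_2^2\le Cs^{-2}$, and each pixel lies in at most $C$ of their supports.
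Cauchy--Schwarz gives (a).
For (b), sort the blocks by the grid position of their home tile modulo $3C_1$ and by their index within that tile.
For (c), some class has $\sum o_b^2\ge cZ_s$.
Copy a maximizer of $e_b$ onto $T(b)^*$ for every $b$ in that class, and put $0$ elsewhere.
The upper bound holds term by term.
\end{proof}

\subsection{The Limitations of Every Bounded Protection}

We use the Carleson embedding in the following form.
Suppose that numbers $\lambda_T\ge0$ on finitely many nested or disjoint squares satisfy $\sum_{T\subseteq T_0}\lambda_T\le B|T_0|$ for every square $T_0$ of the family.
Then for all $a_T\ge0$,
\begin{equation}\label{eq:embed}
\sum_Ta_T\lambda_T\le B\sum_y\max_{T\ni y}a_T .
\end{equation}
To see this, apply the hypothesis to the maximal squares with $a_T>t$ and integrate over $t>0$.

Write $\beta_T=\max\{\beta_b:T(b)=T\}$, taken over all scales, with $\beta_T=0$ if there is no such block.

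\begin{lemma}[Packing]\label{lem:pack}
For every admissible $\delta$ and every tile $T_0$,
$\sum_{T\subseteq T_0}|T|\,\beta_T(\delta)^2\le C\ln(2r)\,|T_0|$.
\end{lemma}
\begin{proof}
Let $N_k(f)^2=\sum_T|T|\beta_T(f)^2$, summed over the tiles of octave $k$.
This defines a seminorm $N_k$.
Lemma~\ref{lem:blocks}(a) and the Poincar\'e inequality on $T^*$ give
\begin{equation}\label{eq:low}
N_k(f)\le C\|f\|_2,\qquad N_k(f)\le Cr2^k\|\nabla f\|_2 .
\end{equation}
For a shift $z$ with $|z|_\infty\le2^{k+1}$, the kernels of octave $k$ obey $\|\kappa-\kappa(\cdot+z)\|_2^2\le C|z|\,\|\kappa\|_\infty\|\nabla\kappa\|_1\le C|z|s^{-3}$.
The Cauchy--Schwarz argument of Lemma~\ref{lem:blocks}(a) then yields
\begin{equation}\label{eq:high}
N_k\bigl(f-f(\cdot-z)\bigr)^2\le C|z|2^{-k}\|f\|_2^2 .
\end{equation}

Split $f=\sum_{i\ge0}f_i$ orthogonally, where $f_i$ has the frequencies $\pi2^{-i-1}<|\xi|_\infty\le\pi2^{-i}$, and let $n_i=\|f_i\|_2$.
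The moving average $P$ over squares of side $2^{i+2}$ has a multiplier of modulus at most $1/2$ on this band.
Hence $f_i=(I-P)f'$ with $\|f'\|_2\le2n_i$, and \eqref{eq:high} gives $N_k(f_i)\le C2^{(i-k)/2}n_i$ for $i<k$.
Together with \eqref{eq:low},
\begin{align*}
cN_k(f)\le{}&\sum_{i<k}2^{(i-k)/2}n_i+\Bigl(\sum_{2^k\le2^i\le r2^k}n_i^2\Bigr)^{1/2}\\
&+\sum_{2^i>r2^k}r2^{k-i}n_i .
\end{align*}
Young's inequality gives $\sum_kN_k(f)^2\le C\ln(2r)\|f\|_2^2$.
Take $f=\delta\mathbf 1_{T_0^*}$, which agrees with $\delta$ on $T^*$ for every tile $T\subseteq T_0$.
\end{proof}

\begin{theorem}[Ceiling]\label{thm:upper}
Under Assumptions~\ref{as:local} and~\ref{as:cond}, $\bar V\le C\Lambda^2\ln(2r)\,G$.
\end{theorem}
\begin{proof}
Let $\mu$ attain \eqref{eq:dual}.
On a tile $T$ of octave $k$, the function $\sum_{s:k(s)=k}\mu_sp_s$ is a constant $a_T$.
Since $e_b(\delta)\le\Lambda o_b\beta_b(\delta)$, Lemma~\ref{lem:blocks}(c) gives
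\[
\sum_s\mu_s\rho_s(\delta)\le C\Lambda^2\sum_Ta_T|T|\,\beta_T(\delta)^2
\]
for every admissible $\delta$.
By Lemma~\ref{lem:pack} and \eqref{eq:embed}, the last sum is at most $C\ln(2r)G$.
Take expectations and bound the minimum over $s$ by the $\mu$-average.
\end{proof}

\subsection{The Limitations of Dividing the Photo}

Assigning disjoint tiles to the octaves does not reach $G$ in general.
Suppose that each $p_s$ is the average of one fixed distribution over the tiles of octave $k(s)$.
Disjoint tiles have total mass at most one, so the tiles of some octave carry at most $1/K$ of its sensitivity.
Yet $G$ can stay bounded below in exactly this situation (Theorem~\ref{thm:regimes}(c)).
The tiles of different octaves must therefore be allowed to overlap.

\section{Overpainting: Minimax Scale-Robust Protection}
\label{sec:method}

\begin{algorithm}[!t]
\caption{Overpainting}\label{alg}
\begin{algorithmic}[1]
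\REQUIRE guessing rule $\phi$, menus of size $m$, rate $\eta\in(0,1]$
\STATE $\delta\gets0$
\FOR{each home tile $T$, in a fixed order from large to small}
\STATE $\theta_T\gets$ mean of $\phi_k$ on $T$, where $k$ is the octave of $T$
\STATE draw $u_T$ uniformly from the menu of $T$
\STATE with probability $\eta\theta_T$, select $T$ and set $\delta\gets u_T$ on $T^*$
\ENDFOR
\STATE \textbf{return} $\delta$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has one component for each requirement of Section~\ref{sec:intro}.
All of its random choices are independent.

\paragraph{Copying keeps the budget (i)}
Every pixel of the output is zero or is copied from an admissible perturbation, so the output is admissible.

\paragraph{Menus cover an octave (ii)}
A \emph{menu} for a tile $T$ is a list of $m$ admissible perturbations such that every block with home $T$ has $e_b(u)\ge o_b/2$ for some entry $u$.
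We prove that short menus exist, and make no claim about the time needed to find them.

\begin{lemma}[Menus]\label{lem:menu}
If each octave contains at most $n$ scales, then menus exist with
$m\le\min\{C_1n,\,(C\Lambda)^{Cr^2\Lambda^2}\}$.
\end{lemma}
\begin{proof}
One maximizer per block gives the first bound.
For the second, let $T$ have octave $k$, and let a bar denote averaging over the cells of a grid of side $t=\lceil c2^k/\Lambda\rceil$.
At most $Cr^2\Lambda^2$ cells meet $T^*$, and $\|\kappa-\bar\kappa\|_1\le C(t-1)\|\nabla\kappa\|_1$.
For small $c$, two admissible perturbations whose averages on these cells differ by at most $c/\Lambda$ therefore satisfy $\beta_T(\delta-\delta')\le1/(2\Lambda)$.
Quantize the cell averages to this accuracy and keep one admissible representative of each class.
The representative $u$ of a maximizer of $e_b$ has $e_b(u)\ge o_b/2$ by Assumption~\ref{as:cond}.
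\end{proof}

\paragraph{Guessing shares the photo (iii)}
A tile is selected in proportion to how often the rule names its octave.
Since the rule names at most one octave at each pixel, all later tiles together overwrite only an $O(\eta)$ fraction of a painted square on average, however many octaves there are.

\subsection{Theoretical Analysis of Overpainting}

Let $n_s=1/\max_{b\in\mathcal B_s}\omega_b$ be the effective number of sensitive blocks at scale $s$.

\begin{theorem}[Minimax value]\label{thm:main}
Under Assumptions~\ref{as:local} and~\ref{as:cond}, with menus of size $m$,
\[
v:=\frac{c\,G}{m\Lambda^2}\ \le\ \bar V\ \le\ C\Lambda^2\ln(2r)\,G .
\]
Algorithm~\ref{alg}, run with an optimal rule and a rate of order $\Lambda^{-2}$, satisfies $\E\rho_s\ge v$ and $\Pr(\rho_s<v)\le e^{-vn_s}$ for every $s$.
In particular, $V$ obeys the same two bounds under the spread condition
\begin{equation}\label{eq:spread}
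\sum_{s\in\mathcal S}e^{-vn_s}<1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} This is Theorem~\ref{thm:upper}.

\emph{Construction.}
Fix a home tile $T$.
Let $Y_T$ be the total area of the squares $T'^*$ that meet $T^*$, over the selected tiles $T'$ processed after $T$.
Every tile that can contribute is no larger than $T$, so it lies in $T^{**}$.
Tiles of one octave are disjoint, and hence
\[
\E Y_T\le\eta C_1^2\sum_{y\in T^{**}}\sum_k\phi_k(y)\le C_2\eta|T|,\qquad C_2=9C_1^4 .
\]
Say that $T$ \emph{survives} if $Y_T\le2C_2\eta|T|$.
This has probability at least $1/2$, and it is independent of the choices made at $T$.

For each block $b$, fix a menu entry $u$ with $e_b(u)\ge o_b/2$.
Let $\chi_b$ be the indicator that $T(b)$ is selected, draws this entry, and survives.
Then $\E\chi_b\ge\eta\theta_{T(b)}/(2m)$.
When $\chi_b=1$, the output differs from $u$ on at most $2C_2\eta|T(b)|$ pixels of $T(b)^*$, so $\beta_b(\delta-u)^2\le C\eta$ by Lemma~\ref{lem:blocks}(a).
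Take $\eta$ to be a small constant times $\Lambda^{-2}$.
Assumption~\ref{as:cond} then gives $e_b(\delta)\ge o_b/4$, and therefore
\[
\rho_s(\delta)\ge\frac1{16}\sum_{b\in\mathcal B_s}\omega_b\chi_b .
\]
By the definitions of $p_s$ and $\theta_T$,
\[
\E\sum_{b\in\mathcal B_s}\omega_b\chi_b\ge\frac\eta{2m}\sum_yp_s(y)\phi_{k(s)}(y)\ge\frac{\eta G}{2m}.
\]

\emph{Concentration.}
The variable $\chi_b$ depends only on the choices at tiles inside $T(b)^{**}$.
These variables are thus independent within each class of Lemma~\ref{lem:blocks}(b).
If the constant in $v$ is small enough, some class has $\E\sum\omega_b\chi_b\ge32v$, which gives $\E\rho_s\ge v$.
The terms of this sum lie in $[0,1/n_s]$.
By the Chernoff bound, the sum falls below $16v$ with probability at most $e^{-4vn_s}$.
A union bound over $s$ proves the last claim.
\end{proof}

By Lemma~\ref{lem:menu}, the ratio of the two bounds is controlled by $r$, $\Lambda$, $C_0$, and $C_1$ alone.
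All remaining dependence on the photo and on the set of scales is carried by $G$.

\subsection{Encoders without Locality}

Attention and global normalization violate Assumption~\ref{as:local}.
After linearization, a guessing value still governs randomized protections.
In this subsection only, $y$ ranges over pairs of a pixel and a channel, the budget is the full cube, and the $K$ scales are powers $2^k$.
Let $\mathsf E_k$ average each channel over aligned squares of side $2^k$, and assume that all such squares used below tile the photo.
Let $D_k(\delta)=\|J_k\mathsf E_k\delta\|_2$ for arbitrary matrices $J_k$ with $J_k\mathsf E_k\ne0$, and define $\rho_k$ and $\bar V$ as before.

Call $p_k\ge0$ a \emph{dominating map} if $p_k=\mathsf E_kp_k$ and $\rho_k(\delta)\le\sum_yp_k\,(\mathsf E_k\delta)^2$ for all real $\delta$.
Let $G^\circ$ be the infimum of \eqref{eq:dual} over all choices of dominating maps.

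\begin{theorem}[Arbitrary Jacobians]\label{thm:jac}
In this setting $\bar V\ge G^\circ/(2\pi)$.
If moreover $J_k\mathsf E_{k+j}=0$ for some $j\ge1$ and all $k$, then $\bar V\le5j\,G^\circ$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
For dominating maps, $\rho_k(\delta)=\rho_k(\delta-\mathsf E_{k+j}\delta)\le\sum_yp_k(\mathsf E_k\delta-\mathsf E_{k+j}\delta)^2$.
On an aligned square $Q$ of side $2^l$ in one channel,
\[
\sum_{k\le l}\sum_{y\in Q}(\mathsf E_k\delta-\mathsf E_{k+j}\delta)^2\le5j|Q| .
\]
Indeed, the terms with $k+j\le l$ contribute at most $j|Q|$ by orthogonality of martingale differences, and there are at most $j$ others, each at most $4|Q|$.
Now \eqref{eq:embed} gives $\sum_k\mu_k\rho_k(\delta)\le5j\sum_y\max_k\mu_kp_k$ for every $\mu$.

\emph{Lower bound.}
The little Grothendieck theorem~\cite[Sec.~5]{pisier} states that every positive semidefinite quadratic form $q$ admits $W\ge0$ with $q(\delta)\le\sum_yW\delta^2$ for all $\delta$ and $\sum_yW\le\frac\pi2\max_{\|\delta\|_\infty\le1}q(\delta)$.
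Apply it to $q=\sum_k\mu_k\rho_k$, where all $\mu_k>0$.
At an arbitrarily small cost we may assume $W>0$.

Put $H_k=1/\mathsf E_k(1/W)$.
Given $\delta$, the vector $\delta'=(\mathsf E_k\delta)H_k/W$ has $\mathsf E_k\delta'=\mathsf E_k\delta$, so
\[
\mu_k\rho_k(\delta)\le q(\delta')\le\sum_yW\delta'^2=\sum_yH_k(\mathsf E_k\delta)^2 .
\]
Thus $H_k/\mu_k$ is a dominating map.
The power mean inequality gives $H_k\le(\mathsf E_k\sqrt W)^2$, and Doob's $L^2$ inequality gives
\[
G^\circ\le\sum_y\max_kH_k\le4\sum_yW\le2\pi\max_\delta\sum_k\mu_k\rho_k(\delta).
\]
By the minimax theorem, the infimum of the right side over $\mu$ is $2\pi\bar V$.
\end{proof}

\section{Solved Cases}
\label{sec:cases}

\subsection{Homogeneous photos, edges, and cascades}

We return to the sensitivity maps of Section~\ref{sec:revisit}.

\begin{theorem}[Three regimes]\label{thm:regimes}
Suppose that $p_s\le A\,q_{k(s)}$ for all $s$, where the $q_k$ are probability distributions.
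\begin{enumerate}[label=(\alph*)]
\item \emph{Homogeneous.} If all $q_k$ coincide, then $1/K\le G\le A/K$.
\item \emph{Edges.} If $q_k$ is uniform on a set $U_k$, and $|U_j|\le A2^{j-k}|U_k|$ for $j\le k$, then $G\ge A^{-3/2}/6$.
\item \emph{Cascades.} Let the octaves be consecutive and let $q_k$ be constant on the tiles of octave $k$. If every tile passes its mass to its four children in proportions of entropy $2-h$ bits, then
\[
\frac cA\Bigl(h+\frac1K\Bigr)\le G\le CA\Bigl(h+\frac1K\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use the rule $\phi_k=\sqrt{q_k}/\sum_j\sqrt{q_j}$ in \eqref{eq:G}, with Jensen's inequality $\sum_yp_s\phi_k\ge(\sum_yp_s/\phi_k)^{-1}$ on the support of $p_s$.
In \eqref{eq:dual}, put weight $1/K$ on one scale of each octave.
This gives
\begin{equation}\label{eq:sandwich}
\Bigl(A\max_k\sum_j\sum_y\sqrt{q_jq_k}\Bigr)^{-1}\le G\le\frac AK\sum_y\max_kq_k .
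\end{equation}
Part (a) follows from the right side and $G\ge1/K$.
In (b), $\sum_y\sqrt{q_jq_k}\le\sqrt A\,2^{-|j-k|/2}$, and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

In (c), let $\pi_1,\dots,\pi_4$ be the proportions at a tile.
Relative entropy is at most the $\chi^2$ distance, so
\[
h\ln2\le4\sum_i(\pi_i-\tfrac14)^2\le18\Bigl(1-\tfrac12\sum_i\sqrt{\pi_i}\Bigr).
\]
Passing to the children multiplies the sum of $\sqrt q$ over the tile by $\frac12\sum_i\sqrt{\pi_i}$.
Hence $\sum_y\sqrt{q_jq_k}\le(1-h\ln2/18)^{|j-k|}$, and \eqref{eq:sandwich} gives $G\ge ch/A$.
Combine this with $G\ge1/K$.

For the upper bound, take a largest tile of positive mass with its uniform measure.
As $k$ decreases, $q_k$ divided by its mean on this tile is a nonnegative martingale whose last term $X$ has $\E X\ln X=(K-1)h\ln2$.
Doob's inequality bounds its expected maximum by $\frac e{e-1}(1+\E X\ln^+X)\le C(1+hK)$.
Sum over the largest tiles and use \eqref{eq:sandwich}.
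\end{proof}

Part (a) extends the order $1/\ln S$ of~\cite{guo} to nonlinear encoders.
Part (b) applies when $U_k$ is the union of the tiles that meet a curve whose length and diameter are both comparable to the width of the photo.
Then $n_s\ge|U_k|/(Ar^24^k)$ grows in proportion to the working width.
With one scale for each integer width $w\ge w_0$, condition \eqref{eq:spread} holds as soon as $w_0$ exceeds a threshold that does not depend on the range.
A single perturbation then retains a fixed fraction of the optimum at all of these widths, however large the photo is.

\subsection{The sharp constant}
\label{sec:sharp}

To find the constant in front of $h$, we take the continuum filter model of~\cite{guo} and multiply it by a lognormal cascade.

\paragraph{Filter}
We use one channel and $\epsilon=1$.
Let $g\ge0$ be smooth and supported in $[\nu_0,1]$, with $\nu_0>0$ and $\max g=1$.
Put $C_g=\int g(\nu)^2\,d\nu/\nu$ and $R=\ln(1/\nu_0)$.
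Index the scale of length $e^{-t}$ by $t$, and let $\psi_t$ be the filter on $\mathbb R^2$ with Fourier transform $g(e^{-t}|\xi|)$.

\paragraph{Gain}
Let $\Gamma$ be a real covariance function with $\Gamma(0)=1$ and a smooth spectral density supported in $\nu_0\le|\xi|\le1$.
Let $X_t(y)$, $t\ge0$, be the centered Gaussian field with
\[
\E X_t(y)X_{t'}(y')=\int_0^{\min(t,t')}\Gamma\bigl(e^u(y-y')\bigr)\,du .
\]
The gain is $w_t=\exp(\gamma X_t-\gamma^2t/2)$.
It has $\E w_t=1$ and $\E w_t\ln w_t=ht$, where $h=\gamma^2/2$ is the codimension of the limiting measure for $\gamma<2$~\cite{kahane,rv}.

\paragraph{Value}
A protection is a measurable random field with $|\delta|\le1$ that is jointly stationary with $X$.
It may depend on $X$ in any way.
Its squared deviation per unit area and the minimax value are
\[
D_t^2=\E\bigl[w_t(0)\,(\psi_t*\delta)(0)^2\bigr],\quad
V_\gamma(S)=\sup_\delta\inf_{t}D_t^2,
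\]
with $t\in[R,R+\ln S]$.
If $\gamma=0$, or if $\delta$ is independent of $X$, then $\int D_t^2\,dt\le C_g$, which is the bound $C_g/\ln S$ of~\cite{guo}.

\begin{theorem}[Sharp value]\label{thm:sharp}
For every $\eta\in(0,1)$ there are $\gamma_0>0$ and $C_\eta$, depending only on $\eta$, $g$, and $\Gamma$, such that for $0<\gamma\le\gamma_0$ and all $S>1$,
\[
(1-\eta)\frac{8}{\pi^2}C_gh\le V_\gamma(S)\le(1+\eta)\frac{8}{\pi^2}C_gh+\frac{C_\eta}{\ln S}.
\]
\end{theorem}

Constants below may depend on $g$ and $\Gamma$, but not on $\gamma$, $t$, or $S$.
Put $t_1=\ln S+2R$.
Let $H_u$, $u\in\mathbb R$, be the Gaussian kernel with standard deviation $e^{-u}$ in each coordinate, and let $\tilde w_u=H_u*w_{t_1}$.
For fixed $t$, let $\Q$ be the probability measure with density $w_t(0)$.
We first show that the gain varies slowly in position and scale.

\begin{lemma}[Slow variation]\label{lem:slow}
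Let $\gamma\le1/6$, $0\le t\le t_1$, $U=\tilde w_u(y)/w_t(0)$, and $d=|t-u|+\ln(1+e^t|y|)$.
Then $\E_\Q(U-1)^4\le C\gamma^4e^d$.
\end{lemma}
\begin{proof}
Let $z_i=y+e^{-u}\xi_i$ for independent standard Gaussian vectors $\xi_1,\dots,\xi_4$.
Put $c_i=\int_0^t\Gamma(e^vz_i)\,dv$, $c_{ij}=\int_0^{t_1}\Gamma(e^v(z_i-z_j))\,dv$, and $q_{ij}=t+c_{ij}-c_i-c_j$.
Expanding the fourth power and computing the Gaussian moments gives
\[
\E_\Q(U-1)^4=\E_\xi\sum_{I\subseteq\{1,\dots,4\}}(-1)^{|I|}\exp\Bigl(\gamma^2\!\!\sum_{\{i,j\}\subseteq I}\!\!q_{ij}\Bigr),
\]
where the inner sum is over pairs of distinct indices.
The constant and linear terms of the exponentials cancel in the alternating sum.
With $q=\max|q_{ij}|$, the rest is at most $C\gamma^4q^2e^{6\gamma^2q}\le C\gamma^4e^{q/3}$.

Up to a bounded error, $\int_0^{L}\Gamma(e^vz)\,dv$ equals $\ln(1/|z|)$ clipped to $[0,L]$.
Therefore
\begin{align*}
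|c_{ij}-t|&\le C+d+\bigl|\ln|\xi_i-\xi_j|\bigr|,\\
|c_i-t|&\le C+d+\ln(1+|\xi_i|).
\end{align*}
So $q\le3d+Y$, where $Y\ge0$ depends only on the $\xi_i$.
We have $\E e^{Y}\le C$ because $|\xi|^{-1}$ is locally integrable in the plane.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound, step 1: entropy.}
Fix a protection $\delta$ and put
\[
F_u=e^{-u}\nabla H_u*\delta,\qquad
\mathcal E=2\int_{\mathbb R}\E\bigl[\tilde w_u(0)|F_u(0)|^2\bigr]du .
\]
Note that $|F_u|\le C$.
Let $B$ be an independent planar Brownian motion on $[0,L]$.
Given the fields, $m_\lambda=\E[\delta(B_L)\mid B_\lambda]$, $\lambda<L$, is a continuous martingale in $[-1,1]$.
For $0<\theta<\pi/2$, It\^o's formula shows that $\cos(\theta m)\exp(\theta^2\langle m\rangle/2)$ is a positive local martingale.
Hence $\E\exp(\theta^2\langle m\rangle_L/2)\le\sec\theta$.

The variable $W=w_{t_1}(B_L)$ has mean one and $\E W\ln W=ht_1$.
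The Gibbs inequality $\E WY\le\E W\ln W+\ln\E e^Y$ then bounds $\E W\langle m\rangle_L$ by $2\theta^{-2}(ht_1+\ln\sec\theta)$.
With $L-\lambda=e^{-2u}$ we have $d\langle m\rangle=2|F_u(B_\lambda)|^2du$.
By the Markov property and stationarity, $\E W\langle m\rangle_L$ is the part of $\mathcal E$ with $e^{-2u}\le L$.
Letting $L\to\infty$,
\begin{equation}\label{eq:entropy}
\mathcal E\le\frac2{\theta^2}\,(ht_1+\ln\sec\theta).
\end{equation}

\emph{Step 2: change of filter.}
Let $K_{t,u}=-\psi_t*e^{-u}\nabla H_u$.
Its Fourier transform is smooth and supported in $\nu_0\le e^{-t}|\xi|\le1$, and integration by parts gives
\begin{equation}\label{eq:kernel}
|K_{t,u}(y)|\le Ce^{-|t-u|}\,e^{2t}(1+e^t|y|)^{-4}.
\end{equation}
For a jointly stationary family of vector fields $\Phi_u$, define $(\mathcal T\Phi)_t=2\int K_{t,u}*\Phi_u\,du$, with the dot product inside the convolution.
For $\xi\ne0$,
\[
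2\int_{\mathbb R}e^{-2u}|\xi|^2\exp(-e^{-2u}|\xi|^2)\,du=1 .
\]
This identity gives $\psi_t*\delta=(\mathcal TF)_t$.
With Cauchy--Schwarz in $u$ at each frequency, it also gives $\E(\mathcal T\Phi)_t(0)^2\le2\int\E|\psi_t*\Phi_u(0)|^2du$.
Choose $\Phi_u=\sqrt{\tilde w_u}\,F_u$ and integrate over $t$:
\begin{equation}\label{eq:planch}
\int_{\mathbb R}\E(\mathcal T\Phi)_t(0)^2\,dt\le C_g\,\mathcal E .
\end{equation}

\emph{Step 3: change of weight.}
For $U>0$ and $\gamma\le1/6$, separating the cases $|U-1|\le\sqrt\gamma$ and $|U-1|>\sqrt\gamma$ shows that
\[
|1-\sqrt U|\le2\sqrt{\gamma U}+\gamma^{-1/2}(U-1)^2 .
\]
With $U$ as in Lemma~\ref{lem:slow}, the difference between $\sqrt{w_t(0)}\,(\psi_t*\delta)(0)$ and $(\mathcal T\Phi)_t(0)$ is therefore at most
\begin{align*}
&C\gamma^{1/2}\iint|K_{t,u}(y)|\,|\Phi_u(y)|\,dy\,du\\
&\quad+C\gamma^{-1/2}\iint|K_{t,u}(y)|\sqrt{w_t(0)}\,(U-1)^2\,dy\,du .
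\end{align*}
By \eqref{eq:kernel}, stationarity, and Young's inequality, the first term has norm at most $C\sqrt{\gamma\mathcal E}$ in $L^2(dt\,d\mathbb P)$.
By Lemma~\ref{lem:slow} and \eqref{eq:kernel}, the second has norm at most $C\gamma^{3/2}\iint|K_{t,u}|e^{d/2}\le C\gamma^{3/2}$ in $L^2(\mathbb P)$, for each $t$ in the range.
Average over the range and use \eqref{eq:planch}:
\[
\inf_tD_t\le\bigl(\sqrt{C_g}+C\sqrt\gamma\bigr)\sqrt{\mathcal E/\ln S}+C\gamma^{3/2}.
\]
Insert \eqref{eq:entropy} with $\theta$ close to $\pi/2$, and square.
Since $\gamma^3=o(h)$, the upper bound follows.

\emph{Construction.}
Fix $\zeta>0$; constants may now also depend on $\zeta$.
On $[-1,1]$ put
\[
f(x)=\cos\frac{\pi x}2,\quad n=f'^2+\zeta,\quad
a=(a_1,a_2)=\frac fn\bigl(f',\sqrt\zeta\bigr),
\]
and extend $a$ by zero.
Then $a$ is Lipschitz and $|a|^2=f^2/n$.
Let $X'$ be an independent copy of $X$.
Take a further independent Gaussian field with covariance $\Gamma(\gamma y)$, and obtain $M_0$ from it by the increasing map that sends the standard normal law to the density proportional to $n$.
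This map is Lipschitz because $n\ge\zeta$.
At each point $y$, solve
\begin{equation}\label{eq:sde}
dM_u=\gamma a_1(M_u)\,dX_u+\gamma a_2(M_u)\,dX'_u ,
\end{equation}
and set $\delta=M_{t_1}$.
The coefficients vanish at $\pm1$, so $|\delta|\le1$.
The field $\delta$ is a fixed measurable function of the driving paths at each point, so it is a protection.

Fix $t$ in the range.
Under $\Q$, the field
\[
\tilde X_u(y)=X_u(y)-\gamma\int_0^{\min(u,t)}\Gamma(e^vy)\,dv
\]
has the original law of $X$ and is independent of $X'$ and $M_0$.
Up to time $t$, the process $M_u(0)$ thus has generator
\[
\gamma^2\Bigl(a_1\partial+\frac{|a|^2}2\partial^2\Bigr)=\frac{\gamma^2}{2n}\,\partial\bigl(f^2\partial\bigr).
\]
Its scale density $f^{-2}$ is not integrable at either end, and its speed density is proportional to $n$.
It is therefore stationary on $[0,t]$, and
\begin{equation}\label{eq:stat}
\E_\Q|a(M_t(0))|^2=\frac{\int_{-1}^1f^2}{\int_{-1}^1n}=\frac1{\pi^2/4+2\zeta}.
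\end{equation}

Next, nearby points move together.
Let $\|\cdot\|$ be the norm of $L^2(\Q)$, and let $\Delta(u)=\|M_u(y)-M_u(0)\|^2$.
Since $0\le1-\Gamma(z)\le C\min(|z|,|z|^2)$, It\^o's formula gives $\Delta'\le C\gamma^2(\Delta+e^{2u}|y|^2)$, and also $\Delta(0)\le C\gamma^2|y|^2$.
For small $\gamma$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:two}
\|M_u(y)-M_u(0)\|\le C\gamma e^u|y| .
\end{equation}
The coefficients are bounded, so for $|u-t|\le R$ we obtain
\begin{equation}\label{eq:near}
\|M_u(y)-M_t(0)\|\le C\gamma(1+e^t|y|).
\end{equation}

Now write $(\psi_t*\delta)(0)=I_0+\gamma I_1+\gamma^2I_2$, where
\begin{align*}
I_0&=\int\psi_t(y)M_0(y)\,dy,\\
I_1&=\int\psi_t(y)\int_0^{t_1}a(M_u(y))\cdot d(\tilde X_u,X'_u)(y)\,dy,\\
I_2&=\int_0^t\!\!\int\psi_t(y)\,a_1(M_u(y))\,\Gamma(e^uy)\,dy\,du .
\end{align*}
The filter has integral zero, so we may subtract $a_1(M_u(0))$ from the factor that multiplies it in $I_2$.
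Then \eqref{eq:two} gives $\|I_2\|\le C\int_0^te^{u-t}du\le C$.
The terms $I_0$ and $I_1$ are orthogonal, and hence $D_t\ge\gamma\|I_1\|-C\gamma^2$.
By the It\^o isometry,
\begin{align*}
\|I_1\|^2=\int_0^{t_1}\!\!\iint&\psi_t(y)\psi_t(y')\,\Gamma\bigl(e^u(y-y')\bigr)\\
&\times\E_\Q\bigl[a(M_u(y))\cdot a(M_u(y'))\bigr]dy\,dy'\,du .
\end{align*}
The inner integral is nonnegative because $\Gamma$ is positive definite, so we may keep only $|u-t|\le R$.
By \eqref{eq:near}, replacing the expectation there by \eqref{eq:stat} changes the result by $O(\gamma)$.
With $\hat\Gamma$ the spectral probability measure of $\Gamma$, the remaining factor is
\[
\int\!\!\int_{t-R}^{t+R}g\bigl(e^{u-t}|\xi|\bigr)^2\,du\,\hat\Gamma(d\xi)=C_g .
\]
Consequently $D_t^2\ge\gamma^2C_g/(\pi^2/4+2\zeta)-C\gamma^3$, uniformly in $t$ and $S$.
Choose $\zeta$ and then $\gamma_0$ small, and recall that $\gamma^2=2h$.
\end{proof}

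Equation~\eqref{eq:sde} has a direct reading.
Where the gain is about to rise, the perturbation moves toward zero and frees budget for the finer scales; where the gain is about to fall, it moves toward $\pm1$.
Both movements register as deviation at the current scale.
The construction uses $g$ only through $\nu_0$, so the owner need not know the shape of the transfer function.

\section{Conclusion}
\label{sec:conclusion}

We determined the price of an unknown resize for local, offset-blind, well-conditioned encoders.
Up to constants independent of the range, it is the probability of recognizing the editor's octave from where the editor is sensitive.
Overpainting attains it in expectation, and with one perturbation when the sensitivity is sufficiently spread.
The logarithmic loss occurs when all octaves are sensitive in the same places.
On edges and cascades, a fixed share of the protection survives any range, and for a linear isotropic encoder with a weak lognormal gain that share is asymptotically $8C_g/\pi^2$ times the codimension.
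Measuring $G$ for deployed editors would show which regime they occupy.

\end{document}
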